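\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hW}{\widehat{\mathcal{W}}}

\begin{document}

\title{\bf AUC Generalization from Summary Statistics under Bounded Covariate Shift: Sharp Intervals and Their Cost under Exponential Time Hypotheses}
\author{Claude}
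\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibration weighting generalizes a biomarker's area under the ROC curve (AUC) to a population known only through $k$ covariate summaries, provided that selection into the validation cohort is log-linear. We replace this model by a bound on the density ratio, so that the summaries identify an interval of AUC values. Two settings are studied: a linear normal biomarker model with logistic response, and an arbitrary biomarker with categorical covariates. In both, we construct a confidence interval with finite-sample coverage. For regular problems of polylogarithmic dimension, it approaches the sharp bounds at the root-$n$ rate, up to logarithms. Our main results give the best worst-case rate available in polynomial time on these problems, once the permitted dimension grows faster than $\log n$. It is $\exp\{-\Theta(\sqrt{\log n\log\log n})\}$ in the normal model and $\Theta(1/\log n)$ in the categorical model. The upper bounds are unconditional. The lower bounds hold for infinitely many $n$, under the randomized exponential time hypothesis and its gap version, respectively. Under the former hypothesis, therefore, no valid polynomial-time interval attains any polynomial rate, even when the biomarker mean is linear in the calibrated functions. Finally, we give a valid polynomial-time interval whose expected length on regular problems is within a factor $O(\log 2k)$ of the shortest possible, apart from sampling error.
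\end{abstract}

\section{Introduction}\label{sec:intro}

A biomarker is usually validated in one group of patients and used in another. Its area under the receiver operating characteristic curve (AUC) is the probability that a random case has a higher marker value than a random control \citep{Bamber1975}, and this probability changes with the case mix. Patient-level data from the target population allow the change to be corrected \citep{Li2023}. Often, however, the analyst has only a published table of baseline characteristics.

\citet{Liu2025} treat the AUC as a population-specific estimand and estimate it from such a table by entropy balancing \citep{Hainmueller2012}. They prove consistency of their two summary-level estimators when the sampling score is log-linear in the calibrated functions. That model has one parameter for each summary, so no summary is left over to check it. For a mean there is a second line of defence, since entropy balancing is also consistent when the outcome regression is linear \citep{Zhao2017}. A linear biomarker regression gives the AUC no such protection (Example~\ref{ex}). This leaves a basic question: how much can be learned about the target AUC when the sampling model is dropped?

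For means and treatment effects, the corresponding question is answered by partial identification. \citet{Aronow2013} bound a mean under bounded selection probabilities. \citet{Nie2021} and \citet{Tudball2023} add balance constraints and population-level information, and a recent preprint \citep{Aggregate2027} treats targets known only through aggregate data. A mean is linear in the population, so its bounds under moment and density-ratio constraints solve linear programs. The AUC is a ratio of two indefinite quadratic forms. Recent work on the AUC studies the stability of comparisons under a changing population mix \citep{Movahhedrad2026} and bounds from binned scores \citep{Xu2026}. We are not aware of results on how closely a computable confidence interval can approach the sharp AUC bounds given covariate moments.

This article provides such results, assuming a known bound on the density ratio and either a linear normal biomarker model or categorical covariates. Statements about length also require a regularity condition, with a size parameter $K$ that bounds the dimension and collinearity of the problem. Our first result is statistical: a confidence interval with finite-sample coverage approaches the sharp bounds at rate $K\sqrt{\log n/n}$. Our second and main result concerns polynomial time. When $K/\log n\to\infty$ and $K\le n^{1/4}$, the best worst-case rate is $\exp\{-\Theta(\sqrt{\log n\log\log n})\}$ in the normal model and $\Theta(1/\log n)$ in the categorical model. The lower bounds assume the randomized exponential time hypothesis and its gap version, respectively, and hold for infinitely many $n$. They apply to every valid procedure, whether or not it uses weighting. Our third result is that semidefinite programming gives a valid interval that is optimal up to sampling error and a factor logarithmic in the number of summaries. Gaps between statistical and computational rates are known in sparse estimation \citep{Berthet2013,Zhang2014}. The gap found here occurs with only logarithmically many covariates.

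Section~\ref{sec:setup} defines the estimand and assumptions. Section~\ref{sec:methods} presents the intervals and the theorems, and Section~\ref{sec:discussion} discusses their scope. Proofs are in the Supplementary Material.

\section{Basic Setup}\label{sec:setup}

\subsection{Problem Settings and Notations}

Each subject has covariates $\bX$, a binary response $D$ and a real biomarker $Y$. Let $P$ be their law in the validation population and $Q$ their law in the target population. The validation cohort consists of $2n$ independent draws from $P$, with $n\ge3$. The target is known only through $\bmu=\E_Q\{\bg(\bX)\}$, where $\bg$ takes values in $[-1,1]^k$ and has first coordinate $1$. Unmarked expectations are under $P$. Write
\[
F_d(y\mid x)=P(D=d,\,Y\le y\mid \bX=x),\qquad d\in\{0,1\}.
\]
We consider two models for these functions.

\emph{Normal model.} The law of $\bX$ is unrestricted, and
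\[
Y\mid \bX,D\sim N\{\bbeta_D^\top\bg(\bX),\sigma_D^2\},\qquad
\operatorname{logit}P(D=1\mid\bX)=\bth^\top\bg(\bX).
\]
Here $\|\bbeta_0\|_1,\|\bbeta_1\|_1,\|\bth\|_1\le B$ and $\sigma_0,\sigma_1\in[1/B,B]$, for a fixed $B\ge3$. This is the normal outcome model of \citet{Liu2025} with a mean linear in $\bg$, completed by a model for the response.

\emph{Categorical model.} The covariates take one of $J$ known values, and the law of $(D,Y)$ at each value is unrestricted.

\subsection{Estimand and Assumptions}

The estimand is $\tau_0=Q(Y_i>Y_j\mid D_i=1,D_j=0)$ for independent subjects $i$ and $j$.

\begin{assumption}[Bounded Covariate Shift]\label{as1}
The ratio $dQ/dP$ is a function of $\bX$ with values in $[1/\Gamma,\Gamma]$, for a known rational $\Gamma>1$. Also $\pi_0\le P(D=1)\le1-\pi_0$ for a known $\pi_0\in(0,1/2]$.
\end{assumption}

Let $S$ indicate selection into the cohort. The exchangeability assumptions of \citet{Liu2025} give $dQ/dP=\Pr(S=1)/\Pr(S=1\mid\bX)$. Assumption~\ref{as1} keeps those assumptions and makes positivity quantitative, but gives the sampling score no functional form. The density ratios compatible with the summaries are
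\[
\W=\bigl\{r:\ 1/\Gamma\le r(\bX)\le\Gamma,\ \E\{r(\bX)\bg(\bX)\}=\bmu\bigr\}.
\]
Put $F_d^r(y)=\E\{r(\bX)F_d(y\mid\bX)\}$. The AUC under $r$ is $\tau(r)=\mathcal A(F_0^r,F_1^r)$, where
\[
\mathcal A(F_0,F_1)=\frac{\int F_0(y-)\,dF_1(y)}{F_0(\infty)F_1(\infty)}
\]
and $0/0$ is read as $1/2$.

\begin{proposition}\label{prop:id}
Under Assumption~\ref{as1}, the set of values of $\tau_0$ compatible with $(P,\bmu)$ is $\{\tau(r):r\in\W\}$, and it is a closed interval $[\tau_-,\tau_+]$.
\end{proposition}

\begin{example}\label{ex}\upshape
Let $X$ be uniform on $[-1,1]$, let $D$ be an independent fair coin, and let $Y\mid X,D\sim N(X+D,1)$. Take $\bg=(1,X,X^2)^\top$ and $\bmu=\E\bg$. The derivative of $\tau$ at $r\equiv1$ in a mean-zero direction $h$ is $\E\{h(X)f(X)\}$, where
\[
f(x)=\E\bigl[\Phi\{(1+x-X)/\sqrt2\}+\Phi\{(1-x+X)/\sqrt2\}\bigr].
\]
The function $f$ is analytic, exceeds $1$, and tends to $1$ at infinity, so it is not a polynomial on $[-1,1]$. Let $h$ be its least-squares residual on $\bg$. Then $1+th\in\W$ for small $|t|$, and the derivative is $\E h^2>0$. Hence $\tau_-<\tau_+$, although the target mean and variance of $Y$ are identified in both response groups.
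\end{example}

Fix $\alpha\in(0,1/4]$. An interval $[\hat\tau_L,\hat\tau_U]$ is \emph{honest} if it contains $\tau_0$ with probability at least $1-\alpha$ for every $(P,Q)$ that satisfies the model and Assumption~\ref{as1}. The data do not distinguish the members of $\W$. An honest interval therefore covers each point of $[\tau_-,\tau_+]$ with this probability, and its expected length is at least $(1-\alpha)(\tau_+-\tau_-)$. We measure its distance from sharpness by the \emph{overshoot}
\[
\Delta=\E\{(\hat\tau_U-\tau_+)_++(\tau_--\hat\tau_L)_+\}.
\]
Bounds on $\Delta$ need a further condition, which is not used for coverage. Fix $\zeta\in(0,1-1/\Gamma]$.

\begin{assumption}[Regularity with Size $K$]\label{as2}
(i) Some $r^\circ\in\W$ takes values in $[1/\Gamma+\zeta,\Gamma-\zeta]$. (ii) $\E|\blam^\top\bg(\bX)|\ge\|\blam\|_1/K$ for all $\blam$. (iii) $k\le K$, and $J\le K$ in the categorical model.
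\end{assumption}

Part (i) says that the summaries do not exhaust the allowed shift. Part (ii) holds when $K\ge k/\lambda_{\min}(\E\bg\bg^\top)$. For a given procedure and model, $\Delta_n(K)$ denotes the supremum of $\Delta$ over problems satisfying Assumptions~\ref{as1} and~\ref{as2}.

A procedure is a single randomized algorithm, used for all $n$. It reads real inputs through their binary expansions, and in the categorical model it is also given the ranks of the biomarker values. The constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $\Gamma,\pi_0,\alpha,\zeta,B$ and on the constants in the following hypotheses.

\begin{assumption}[Exponential Time Hypotheses]\label{as3}
Consider randomized algorithms with error probability at most $1/3$, applied to 3-CNF formulas with $V$ variables and at most $C_0V$ clauses.
\begin{enumerate}[(i)]
\item \textup{ETH:} for some $c_0,C_0>0$, none decides satisfiability in time $O(2^{c_0V})$.
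\item \textup{Gap-ETH:} for some $c_0,C_0,\delta_0>0$, none distinguishes in time $O(2^{c_0V})$ satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.
\end{enumerate}
\end{assumption}

These are standard but unproved conjectures \citep{IPZ2001,Dinur2016,MR2017}. They are used only for lower bounds.

\section{Methods}\label{sec:methods}

\subsection{Calibration Range}

Use subjects $n+1,\dots,2n$ to obtain fitted functions $\hat F_d(y\mid x)$. In the normal model, use maximum likelihood and put $\eta_n=\sqrt{k\log n/n}$. In the categorical model, use the empirical law at each level, with any fixed point mass at an empty level, and put $\eta_n=\sqrt{J/n}$.

Entropy balancing selects one vector of calibration weights. We retain all vectors that are compatible with the summaries up to sampling error:
\[
\hW=\{w\in[1/\Gamma,\Gamma]^n:\ \|Gw-\bmu\|_\infty\le\delta_n\},\qquad
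\delta_n=\Gamma\sqrt{8\log(8kn/\alpha)/n},
\]
where $Gw=n^{-1}\sum_{i=1}^nw_i\bg(\bX_i)$. Each vector gives an outcome-modeling estimate
\[
\hat\tau(w)=\mathcal A(\hat F_0^w,\hat F_1^w),\qquad
\hat F_d^w(y)=\frac1n\sum_{i=1}^nw_i\hat F_d(y\mid\bX_i).
\]
The calibration range (CR) interval is
\begin{equation}\label{eq:cr}
\Bigl[\min_{w\in\hW}\hat\tau(w)-4C_1\eta_n/\alpha,\ \ \max_{w\in\hW}\hat\tau(w)+4C_1\eta_n/\alpha\Bigr],
\end{equation}
where $C_1$ is the constant in \eqref{eq:fixed}. If $\hW$ is empty, or if $n^{-1}\sum_{i=1}^n\hat F_d(\infty\mid\bX_i)<\pi_0/2$ for some $d$, this and all later procedures report $[0,1]$.

\begin{theorem}\label{thm:cr}
(Validity and sharpness): In both models the CR interval is honest, and it contains all of $[\tau_-,\tau_+]$ with probability at least $1-\alpha$. For $K\le n$,
\[
\Delta_n(K)\le CK\sqrt{\log n/n}.
\]
\end{theorem}

The interval optimizes over $n$ free weights, so it might be expected to overfit. The proof in Section~\ref{app:cr} shows that every vector of sample weights is closely imitated by some population density ratio. The remaining difficulty is that the optimization in \eqref{eq:cr} is not convex.

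\subsection{Computation under the Normal Model}

The next theorem determines the cost of sharpness when the biomarker mean is linear in the calibrated functions.

\begin{theorem}\label{thm:normal}
(Optimal polynomial-time rate, normal model):
\begin{enumerate}[(i)]
\item For $\varepsilon\in[1/n,1/100]$, an honest interval with $\Delta_n(K)\le C(K\sqrt{\log n/n}+\varepsilon)$ for all $K\le n$ can be computed in time
\[
n^C\exp\Bigl\{\frac{C\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\Bigr\}.
\]
\item Assume ETH and $K_n\ge\log n$. For every honest polynomial-time procedure there is a constant $C'$ such that
\[
\Delta_n(K_n)\ge\exp\bigl(-C'\sqrt{\log n\log\log n}\bigr)\quad\text{for infinitely many }n.
\]
\item Assume ETH and $K_n\ge\log n$. For every $\nu>0$ there is $c'>0$ such that no honest procedure with $\Delta_n(K_n)=O(n^{-\nu})$ runs in time $O\{\exp(c'\log^2n/\log\log n)\}$.
\item Assume ETH and only that $K_n\to\infty$. Then no honest polynomial-time procedure has $\Delta_n(K_n)=O(n^{-\nu})$ for any $\nu>0$.
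\end{enumerate}
\end{theorem}

The bounds match when $\log n\le K_n\le n^{1/4}$. Taking $\varepsilon=\exp(-\sqrt{\log n\log\log n})$ in (i) gives polynomial time and the rate in (ii), up to the constant in the exponent. Taking $\varepsilon=n^{-1/2}$ gives the running time in (iii), again up to that constant.

In the problems used for (ii)--(iv), the response is a fair coin independent of the covariates and $\sigma_0=\sigma_1=1$. The summaries are the covariate means, and they are equal in the two populations. The same lower bounds hold for the basis of first and second moments used by \citet{Liu2025} (Remark~\ref{rem:g1}).

Part (i) combines a Taylor expansion with the familiar grid search for low-rank quadratic programs \citep{Vavasis1992}. For the lower bounds, we encode a formula in a box-constrained quadratic program of low rank and then realize that program as a normal-model AUC. Related hardness results in low dimension concern norm maximization over polytopes \citep{Knauer2015} and zonotope containment \citep{Froese2025}. Our reduction is given in full. The proofs are in Sections~\ref{app:upper} and~\ref{app:lower}.

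\subsection{Computation under the Categorical Model}

When the biomarker law is unrestricted, the optimal rate is much slower.

\begin{theorem}\label{thm:cat}
(Optimal polynomial-time rate, categorical model):
\begin{enumerate}[(i)]
\item For $\varepsilon\in[1/n,1]$, an honest interval with $\Delta_n(K)\le C(K\sqrt{\log n/n}+\varepsilon)$ for all $K\le n$ can be computed in time $n^C2^{C/\varepsilon}$.
\item Assume Gap-ETH and $K_n/\log n\to\infty$. For every honest polynomial-time procedure there is $c'>0$ such that $\Delta_n(K_n)\ge c'/\log n$ for infinitely many $n$. This holds even when the only published summary is one proportion.
\end{enumerate}
\end{theorem}

For $K_n\le n^{1/4}$, the choice $\varepsilon=1/\log n$ matches the lower bound. Cut decompositions give approximation schemes for general bounded kernels with exponent roughly $\varepsilon^{-2}$ \citep{Frieze1999}. The ordering of biomarker values reduces the exponent to $\varepsilon^{-1}$. The lower bound arranges for comparisons between different ranges of the biomarker to cancel, in the spirit of \citet{McGarvey1953}.

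\subsection{Semidefinite Relaxation}

The additive errors above may be large compared with a short identified interval. We now give a polynomial-time interval with a relative guarantee.

Let $\rho=(\Gamma-1/\Gamma)/2$ and $H=\{h\in\R^n:\|h\|_\infty\le\rho,\ \|Gh\|_\infty\le\delta_n\}$. By linear programming, find $w^\circ$ and the largest $\omega\in[0,1]$ such that
\begin{equation}\label{eq:centre}
1/\Gamma+\omega\rho\le w_i^\circ\le\Gamma-\omega\rho\ \text{ for all }i,\qquad\|Gw^\circ-\bmu\|_\infty\le(1-\omega)\delta_n .
\end{equation}
The numerator $\mathcal N(w)$ and denominator $\mathcal D(w)$ of $\hat\tau(w)$ are quadratic forms. Define a vector $\ell$ and a symmetric matrix $A$ by
\[
\mathcal N(w^\circ+h)-\hat\tau(w^\circ)\mathcal D(w^\circ+h)=\ell^\top h+h^\top Ah.
\]
Compute $R_{\rm lp}=\max_{h\in H}\ell^\top h$ and, by two semidefinite programs,
\[
R_{\rm sdp}=\max\bigl\{|\operatorname{tr}(A\Sigma)|:\ \Sigma\succeq0,\ \Sigma_{ii}\le\rho^2,\ (G\Sigma G^\top)_{jj}\le\delta_n^2\ \text{for all }i,j\bigr\}.
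\]
The semidefinite calibration range (SCR) interval is
\[
\hat\tau(w^\circ)\pm\bigl\{(2\Gamma/\pi_0)^2(2R_{\rm lp}+4R_{\rm sdp})+4C_1\eta_n/\alpha\bigr\}.
\]

\begin{theorem}\label{thm:sdp}
(Relative optimality): In both models the SCR interval is honest and computable in polynomial time. Under Assumptions~\ref{as1} and~\ref{as2} with $K\le n$, its expected length is at most
\[
C\log(2k)\bigl\{\tau_+-\tau_-+K\sqrt{\log n/n}\bigr\}.
\]
\end{theorem}

For fixed $K$, the SCR interval thus shrinks at a nearly root-$n$ rate whenever the summaries identify the AUC. The relaxation is that of \citet{NRT1999}, whose general analysis gives a factor of order $\log(n+k)$. To obtain $\log(2k)$, Section~\ref{app:sdp} adapts the Gaussian truncation proof of Grothendieck's inequality to a subspace of codimension $k$. Related forms of that inequality for subspaces go back to Kisliakov and Pisier; see \citet{Pisier2012}.

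\subsection{Practical guidance for proposed intervals}

Table~\ref{tab} collects the rates. Every interval above is honest at any setting of $\varepsilon$, so limited computation affects length and never coverage. By contrast, a local search over $\hW$ returns only part of the range in \eqref{eq:cr} and does not inherit its coverage guarantee. The bound $\Gamma$ cannot be verified from summaries and is best varied in a sensitivity analysis.

\begin{table}[htbp]
\centering\small
\caption{Worst-case overshoot under Assumptions~\ref{as1} and~\ref{as2} with $K_n=\log^2n$. Lower bounds hold for infinitely many $n$.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Model}&\textbf{Unlimited time}&\textbf{Polynomial time}&\textbf{Lower bound assumes}\\
\midrule
Normal&$O(n^{-1/2}\log^{5/2}n)$&$\exp\{-\Theta(\sqrt{\log n\log\log n})\}$&ETH\\
Categorical&$O(n^{-1/2}\log^{5/2}n)$&$\Theta(1/\log n)$&Gap-ETH\\
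\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Discussion}\label{sec:discussion}

Under bounded covariate shift and either of our two models, valid inference on a target AUC does not need a parametric sampling model. For regular problems of small size, the data determine the sharp bounds at nearly the parametric rate. Under the exponential time hypotheses, the obstacle to sharp inference is computation, and Theorems~\ref{thm:normal} and~\ref{thm:cat} quantify it with matching bounds. The obstacle also applies to benchmarking two studies on a population known only through summaries. If the second biomarker is pure noise, the difference in AUC is $\tau_0-1/2$.

The lower bounds concern worst cases, and a particular data set may be easy. The finite-sample constants are conservative, and we report no simulations or data analysis. The summaries are treated as exact. Two questions remain open: whether the normal model allows a polynomial rate in polynomial time when $k$ is fixed, and whether the factor $\log(2k)$ is optimal among polynomial-time intervals.

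\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theremark}{S\arabic{remark}}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:id} treats identification and the fitted laws, and Section~\ref{app:cr} proves Theorem~\ref{thm:cr}. Sections~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds in Theorems~\ref{thm:normal} and~\ref{thm:cat}. Section~\ref{app:sdp} proves Theorem~\ref{thm:sdp}.

\section{Technical Details of Mathematical Results}

\subsection{Identifiability and Fitted Laws}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
The true density ratio lies in $\W$. Conversely, each $r\in\W$ defines a target $dQ=r\,dP$ that satisfies Assumption~\ref{as1} and has summaries $\bmu$. The set $\W$ is convex and weakly compact in $L^2(P)$. The numerator of $\tau(r)$ is a quadratic form with a bounded kernel. The associated operator is compact, so the numerator is weakly continuous on $\W$. The denominator is a product of two weakly continuous factors, each at least $\pi_0/\Gamma$. Hence $\tau(\W)$ is compact and connected.
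\end{proof}

For pairs $F=(F_0,F_1)$ and $F'$ of distribution functions of finite measures, write $\|F-F'\|=\max_d\sup_y|F_d(y)-F'_d(y)|$.

\begin{lemma}\label{lem:lip}
If all four total masses are at most $\Gamma$ and those of $F$ are at least $\pi_0/(2\Gamma)$, then $|\mathcal A(F)-\mathcal A(F')|\le C\|F-F'\|$.
\end{lemma}

\begin{proof}
By Fubini's theorem, the numerators differ by
\[
\int(F_0-F_0')(y-)\,dF_1(y)+\int\{(F_1-F_1')(\infty)-(F_1-F_1')(y)\}\,dF_0'(y),
\]
which is at most $3\Gamma\|F-F'\|$ in absolute value. If $\|F-F'\|\le\pi_0/(4\Gamma)$, all masses are bounded below and the claim follows. Otherwise use $0\le\mathcal A\le1$.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $Z_n=n^{-1}\sum_{i=1}^n\|\hat F(\cdot\mid\bX_i)-F(\cdot\mid\bX_i)\|$. In both models the fit can be computed in polynomial time, with $\E Z_n\le C\eta_n$.
\end{lemma}

\begin{proof}
The fit is independent of $\bX_1,\dots,\bX_n$. In the categorical model, let level $x$ have probability $p_x$ and $N_x$ fitting observations. By the Dvoretzky--Kiefer--Wolfowitz inequality, its expected error is at most $C\E(1+N_x)^{-1/2}\le C(np_x)^{-1/2}$. Averaging with weights $p_x$ gives at most $C\sqrt{J/n}$.

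In the normal model we may assume $k\le n$ and $n\ge C$. The likelihood is maximized by two constrained least-squares problems, a constrained logistic regression, and truncation of the residual variances. Solve these convex problems approximately and round the result to a grid of mesh $n^{-7}$, which has at most $n^{Ck}$ points. On the event $\max_i|Y_i|\le n$, of probability at least $1-C/n$, all partial derivatives of the log-likelihood are at most $Cn^3$. We can therefore ensure on this event that the fitted likelihood is at least $e^{-2}$ times the true likelihood.

If a grid point has Hellinger affinity $1-u$ with the true law, the square root of its likelihood ratio has mean $(1-u)^n$. It thus reaches the above level with probability at most $e^{1-nu}$. By a union bound, the fitted point has $u\le Ck\log n/n$ with probability at least $1-C/n$. Its average conditional total variation error is at most $\sqrt{2u}$, and this bounds the average of $\|\hat F(\cdot\mid\bX)-F(\cdot\mid\bX)\|$.
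\end{proof}

\subsection{Proof of Validity and Sharpness}\label{app:cr}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
Let $\epsilon_i$ be independent random signs and let $0\le r\le\Gamma$. By Jensen's inequality, followed by Doob's inequality after sorting the $Y_i$,
\begin{equation}\label{eq:rad}
\E\sup_y\Bigl|\frac1n\sum_{i=1}^n\epsilon_ir(\bX_i)F_d(y\mid\bX_i)\Bigr|
\le\E\sup_y\Bigl|\frac1n\sum_{i=1}^n\epsilon_ir(\bX_i)\I(D_i=d,Y_i\le y)\Bigr|\le\frac{2\Gamma}{\sqrt n}.
\end{equation}

\emph{Coverage.} Fix $r\in\W$ and put $w^r_i=r(\bX_i)$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pr(\|Gw^r-\bmu\|_\infty>\delta_n/2)\le2k\exp\{-n\delta_n^2/(8\Gamma^2)\}=\alpha/(4n).
\end{equation}
Symmetrization, \eqref{eq:rad} and Lemma~\ref{lem:fit} give $\E\|\hat F^{w^r}-F^r\|\le C\eta_n$. By Lemma~\ref{lem:lip}, there is $C_1$, depending only on $\Gamma,\pi_0,B$, such that
\begin{equation}\label{eq:fixed}
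\E|\hat\tau(w^r)-\tau(r)|\le C_1\eta_n .
\end{equation}
By \eqref{eq:hoef} and Markov's inequality, the interval misses $\tau(r)$ with probability at most $\alpha/2$. Apply this to the two ratios that attain $\tau_-$ and $\tau_+$.

\emph{From sample weights to density ratios.} Let $\mathcal F$ be the convex hull of the functions $\pm F_d(y\mid\cdot)$ and $\pm g_j$. Let $\chi(u)=\max(\Gamma u,u/\Gamma)$, and put
\[
U_n=\sup_{f\in\mathcal F}\Bigl[\frac1n\sum_{i=1}^n\chi\{f(\bX_i)\}-\E\chi\{f(\bX)\}\Bigr].
\]
The function $\chi$ is $\Gamma$-Lipschitz. Symmetrization and the contraction inequality \citep[Theorem 4.12]{LT1991} bound $\E U_n$ by $2\Gamma\,\E\sup_{f\in\mathcal F}n^{-1}\sum_i\epsilon_if(\bX_i)$. By \eqref{eq:rad} and the maximal inequality for the $2k$ functions $\pm g_j$, we get $\E U_n\le C\delta_n$.

Take any $w\in\hW$. The functions $r$ with values in $[1/\Gamma,\Gamma]$ form a weakly compact convex set, so the minimax theorem gives
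\[
\min_r\sup_{f\in\mathcal F}\Bigl\{\frac1n\sum_iw_if(\bX_i)-\E(rf)\Bigr\}
=\sup_{f\in\mathcal F}\Bigl\{\frac1n\sum_iw_if(\bX_i)-\E\chi(f)\Bigr\}\le U_n .
\]
A minimizing $r$ satisfies $\|\hat F^w-F^r\|\le U_n+\Gamma Z_n$. Its moment error $v=\E(r\bg)-\bmu$ satisfies $\|v\|_\infty\le\delta_n+U_n$.

\emph{Restoring the moments.} The compact convex set $\{\E(h\bg):|h(\bX)|\le1\}$ has support function $\E|\blam^\top\bg|\ge\|\blam\|_1/K$. It therefore contains the cube of radius $1/K$, and there is $h$ with $\E(h\bg)=-v$ and $|h|\le K\|v\|_\infty$. Put $t=K\|v\|_\infty/\zeta$ and $r'=(r+tr^\circ+h)/(1+t)$. Since $|h|\le t\zeta$, we have $r'\in\W$ and $|r'-r|\le\Gamma t$. Lemma~\ref{lem:lip} now shows, simultaneously for all $w\in\hW$, that
\[
\operatorname{dist}\{\hat\tau(w),[\tau_-,\tau_+]\}\le C\{Z_n+K(\delta_n+U_n)\}.
\]
The right side has mean at most $CK\sqrt{\log n/n}$. Finally, the default interval $[0,1]$ is reported with probability at most $C\eta_n$, by \eqref{eq:hoef}, Lemma~\ref{lem:fit} and Markov's inequality.
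\end{proof}

The algorithms below work with real inputs and kernel entries rounded to $C\log n$ binary digits. This perturbs the constraints and $\hat\tau$ by $O(n^{-2})$. The perturbation is absorbed by the slack $\delta_n/2$ in \eqref{eq:hoef} and by enlarging $C_1$. Running times are stated for $k,J\le n$.

\subsection{Proof of the Computational Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorems~\ref{thm:normal}(i) and~\ref{thm:cat}(i)]
We cover $\hW$ by polyhedral cells, on each of which $\hat\tau$ varies by at most $C\varepsilon$. Linear programming finds a point of $\hW$ in every cell that meets it. Take the smallest and largest values of $\hat\tau$ at these points, and widen by $C\varepsilon+4C_1\eta_n/\alpha$. The result contains the CR interval and exceeds it by at most $C\varepsilon$ on each side. By Theorem~\ref{thm:cr}, it remains to construct the cells. Outside the default event, $\hat F^w_d(\infty)\ge\pi_0/(2\Gamma)$ for all $w\in\hW$.

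\emph{Normal model.} Write $\hat\pi_{id}=\hat F_d(\infty\mid\bX_i)$ and $\hat M_{id}=\hat\bbeta_d^\top\bg(\bX_i)$. The numerator of $\hat\tau(w)$ is
\[
\frac1{n^2}\sum_{i,j}w_iw_j\hat\pi_{i1}\hat\pi_{j0}\,
\Phi\Bigl(\frac{\hat M_{i1}-\hat M_{j0}}{\sqrt{\hat\sigma_0^2+\hat\sigma_1^2}}\Bigr),
\]
and the argument of $\Phi$ is bounded by a constant. The coefficient of $x^{2j+1}$ in $\Phi(x)$ is at most $1/j!$ in absolute value. The Taylor polynomial of degree $m=\lceil C\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ therefore has error at most $\varepsilon$ on this range. Hence the numerator is within $C\varepsilon$ of a bilinear form in the quantities
\[
T_{dl}(w)=\frac1n\sum_iw_i\hat\pi_{id}(\hat M_{id}/B)^l\in[-\Gamma,\Gamma],\qquad d\in\{0,1\},\ 0\le l\le m.
\]
The absolute coefficients of this form have sum at most $C$, because $\Phi$ is entire. The denominator is $T_{00}T_{10}$. Restricting each $T_{dl}$ to a grid interval of length $\varepsilon$ gives $(C/\varepsilon)^{2m+2}$ cells with the required property.

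\emph{Categorical model.} Let $m=\lceil1/\varepsilon\rceil$. For each $d$, choose at most $m$ cut points such that the fitted measure with unit weights gives mass at most $1/m$ to each open interval they determine. Consider the left limits and values of $\hat F_d^w$ at the cut points, followed by $\hat F_d^w(\infty)$. These are linear in $w$ and form a nondecreasing sequence in $[0,\Gamma]$ of length at most $2m+1$. After rounding down to multiples of $1/m$, there are at most $2^{Cm}$ possible pairs of sequences, and each defines a closed cell. Two vectors in one cell satisfy $\|\hat F^w-\hat F^{w'}\|\le C/m$. Apply Lemma~\ref{lem:lip}.
\end{proof}

\subsection{Proof of the Computational Lower Bounds}\label{app:lower}

Say that a problem $(P,\bmu)$ and a rational $t$ \emph{encode a formula with gap $\varepsilon$} if $\tau_+\ge t$ when the formula is satisfiable, and $\tau_+\le t-\varepsilon$ in the negative case of the relevant part of Assumption~\ref{as3}.

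Suppose that an honest procedure has overshoot at most $\varepsilon/4$ on such a problem. Simulate a cohort and accept the formula if $\hat\tau_U\ge t$. In the satisfiable case, honesty gives acceptance probability at least $3/4$. In the negative case, Markov's inequality gives acceptance probability at most $1/4$. A procedure with running time $T$ reads at most $T$ digits of each input. The laws below are finite mixtures of normal or uniform laws with rational parameters. The required digits and ranks can thus be simulated to total variation error $1/100$, in time polynomial in $n$, $T$ and the description of $P$. We call the resulting algorithm the \emph{induced test}. Its error probability is below $1/3$.

Both constructions use the constant $p_0=(1-1/\Gamma)/(6\Gamma)$.

\subsubsection{Normal Model}

Fix a formula with $V$ variables and at most $C_0V$ clauses, and an integer $2\le m\le V$.

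\begin{lemma}\label{lem:qp}
In time $2^{O(V/m)}V^{O(1)}$ one can construct a quadratic polynomial $q$ on $[0,1]^N$, with $N\le m2^{O(V/m)}$, and a rational $\gamma\ge2^{-O(V/m)}$, with the following properties.
\begin{enumerate}[(i)]
\item The quadratic part of $q$ is a sum of $2m$ products of linear forms. The coefficients of these forms, and of the affine part of $q$, are integers of size at most $m2^{O(V/m)}$.
\item If the formula is satisfiable then $\max q=0$. Otherwise $\max q\le-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
A clause with literal values $l_1,l_2,l_3$ is satisfied exactly when $e=l_1+l_2+l_3+y+y'-3$ vanishes for some choice of two new bits $y,y'$. After padding, divide all bits into $m$ groups of $d_0=O(V/m)$ bits, and divide the residuals $e$ into $m$ groups of at most $d_0$. Combine the residuals $e_{j0},e_{j1},\dots$ of group $j$ into $E_j=\sum_t4^te_{jt}$. Since $|e_{jt}|\le3$, the integer $E_j$ vanishes only if all its residuals do.

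Number the assignments of each group of bits by $0,\dots,N_0$, where $N_0=2^{d_0}-1$. Represent assignment $t$ of group $i$ by the step vector $z_i\in\{0,1\}^{N_0}$, consisting of $t$ ones followed by zeros. A bit whose value under assignment $t$ is $b(t)$ equals $b(0)+\sum_l\{b(l)-b(l-1)\}z_{il}$. Thus $E_j$ extends to an affine function of $z\in[0,1]^{mN_0}$ with integer coefficients of size at most $\Lambda=C4^{d_0}$. Define
\[
\psi(z_i)=\sum_l(2l-1)z_{il}-\Bigl(\sum_lz_{il}\Bigr)^2
=\sum_lz_{il}(1-z_{il})+2\sum_{l<l'}(1-z_{il})z_{il'},
\]
and let $q(z)=-\sum_i\psi(z_i)-\sum_jE_j(z)^2$. The first expression for $\psi$ gives (i). The second shows that $q\le0$, with equality at the step vectors of a satisfying assignment.

Let $\gamma=1/(8\Lambda)$, where $\Lambda\ge1$ is an integer, and suppose that $q(z)>-\gamma$. Round $z$ to a nearest vertex $\bar z$. Then $\|z-\bar z\|_1\le2\sum_i\psi(z_i)<2\gamma$. Each $\bar z_i$ is a step vector, since a zero preceding a one would force $\psi(z_i)\ge1/2$. Moreover $|E_j(\bar z)|\le\sqrt\gamma+2\gamma\Lambda<1$. So every $E_j(\bar z)$ is zero, and the formula is satisfiable.
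\end{proof}

Put $s=2m+6$ and $u_i=is^{-3}$. Let $u=(u_0,\dots,u_{2s-1})^\top$ and $v=(u_0,\dots,u_{s-1})^\top$. With $\Psi(t)=\Phi\{(1+t)/\sqrt2\}$, let $\bPsi$ be the $2s\times s$ matrix with entries $\Psi(u_i-u_j)$.

\begin{lemma}\label{lem:kernel}
For all $b\in\R^s$, $\|\bPsi b\|_2\ge s^{-Cs}\|b\|_2$.
\end{lemma}

\begin{proof}
The function $f(t)=\sum_jb_j\Psi(t-u_j)$ has $f(u_i)=(\bPsi b)_i$ and
\[
f'(t)=\Psi'(t)\,\mathcal P\bigl(e^{t/(2s^3)}\bigr),\qquad
\mathcal P(y)=\sum_{j=0}^{s-1}b_je^{u_j/2-u_j^2/4}y^j .
\]
For $0\le l<s$, the mean value theorem gives $t_l\in[u_{2l},u_{2l+1}]$ with $|f'(t_l)|\le2s^3\|\bPsi b\|_2$. Also $\Psi'(t_l)\ge c$. The $s$ points $e^{t_l/(2s^3)}$ lie in $[1,2]$ and are at least $1/(2s^6)$ apart. Lagrange interpolation bounds every coefficient of $\mathcal P$ by $Cs^4(6s^6)^{s-1}\|\bPsi b\|_2$.
\end{proof}

\begin{lemma}\label{lem:embed}
In time $2^{O(V/m)}V^{O(1)}$ one can construct a problem in the normal model that encodes the formula with gap
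\begin{equation}\label{eq:gap}
\varepsilon=\exp\{-C(V/m+m\log m)\}.
\end{equation}
It has $\bg(\bX)=(1,\bX^\top)^\top$, $k=3s-1$ and $\bmu=\E\bg(\bX)$, and it satisfies Assumption~\ref{as2} with $K=3k$.
\end{lemma}

\begin{proof}
\emph{Step 1: the population.} Let $\bX$ have $p=3s-2$ coordinates. Let $D$ be an independent fair coin, let $\sigma_0=\sigma_1=1$, and take the case and control means to be
\[
1+\sum_{i=1}^{2s-1}u_iX_i\qquad\text{and}\qquad\sum_{j=1}^{s-1}u_jX_{2s-1+j}.
\]
Both coefficient vectors have $\ell_1$ norm at most $1+2/s$. The population has three kinds of strata:
\begin{itemize}
\item $p$ signal strata, each of mass $1/(3p)$, at the coordinate unit vectors;
\item one slack stratum, of mass $2/3-p_0\ge1/2$, at the origin;
\item $N$ auxiliary strata, each of mass $p_0/N$, at points $x_1,\dots,x_N$ chosen in Step 3.
\end{itemize}
The auxiliary strata will have case mean $1$ and control mean $0$. We may treat $r$ as a function of the stratum even if some points coincide, since averaging $r$ given $\bX$ changes neither its moments nor its AUC. Let $a^\circ\in\R^{2s}$ list the probabilities under $P$ of the case means $1+u_i$. Let $b^\circ\in\R^s$ list those of the control means $u_j$. If a target changes these vectors by $a$ and $b$, its AUC is $(a^\circ+a)^\top\bPsi(b^\circ+b)$.

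\emph{Step 2: linear algebra.} Replace $\bPsi$ by a rational approximation, whose accuracy is fixed at the end of this step. Lemma~\ref{lem:kernel} continues to hold with a larger constant. The vectors $b\in\R^s$ satisfying
\[
b\perp\mathbf 1,\ v,\ \bPsi^\top a^\circ\qquad\text{and}\qquad\bPsi b\perp\mathbf 1,\ u,\ \bPsi b^\circ
\]
form a space of dimension at least $s-6=2m$. By Gram--Schmidt, choose $2m$ orthogonal rational vectors in it with lengths in $[1,2]$, and let $O_0$ have these columns. Put
\[
O_1=\bPsi O_0(O_0^\top\bPsi^\top\bPsi O_0)^{-1}.
\]
Then $O_1^\top\bPsi O_0=I$ and $\|O_1\|\le s^{Cs}$. The columns of $O_1$ are orthogonal to $\mathbf 1$, $u$ and $\bPsi b^\circ$.

The vector $(1,-2,1,0,\dots,0)^\top$ is orthogonal to $\mathbf 1$ and $u$. Since $\Psi''\le-c$ on $[-1/2,1/2]$, its inner product with $\bPsi b^\circ$ is at most $-cs^{-6}$. Some multiple $a_*$ of it therefore satisfies $a_*^\top\bPsi b^\circ=1$ and $\|a_*\|_2\le Cs^6$.

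Write $1+\xi_i$ for the density ratio on auxiliary stratum $i$, and put $z_i=(1+\xi_i-1/\Gamma)/(\Gamma-1/\Gamma)\in[0,1]$. By Lemma~\ref{lem:qp},
\[
q(z)=q_0+\ell_0^\top\xi+(A_1\xi)^\top(A_0\xi)
\]
with rational $2m\times N$ matrices $A_0,A_1$. Choose an integer $L=\exp\{O(V/m+m\log m)\}$ that exceeds $N$, $s$, $1/\gamma$, the norms of $\ell_0,A_0,A_1,O_1,a_*$, and a large constant depending on $\Gamma$. With $\vartheta=L^{-7}$, define the linear maps
\[
a(\xi)=\vartheta O_1A_1\xi+\vartheta^2(\ell_0^\top\xi)a_*,\qquad b(\xi)=\vartheta O_0A_0\xi .
\]
The orthogonality relations give
\begin{equation}\label{eq:identity}
\{a^\circ+a(\xi)\}^\top\bPsi\{b^\circ+b(\xi)\}
=t_0+\vartheta^2q(z)+\vartheta^3(\ell_0^\top\xi)\,a_*^\top\bPsi O_0A_0\xi,
\end{equation}
where $t_0=a^{\circ\top}\bPsi b^\circ-\vartheta^2q_0$. The last term has absolute value at most $4\Gamma^2L^5\vartheta^3\le\vartheta^2\gamma/8$. The bounds that determine $L$ hold for every sufficiently accurate approximation of $\bPsi$. We can thus fix $L$ first and take the entrywise error to be at most $\vartheta^2\gamma/8$, which changes any AUC by at most that amount.

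\emph{Step 3: the constraints.} Let $e_i$ be the $i$th unit vector of $\R^N$. Define $x_i$ to be $-N/p_0$ times the concatenation of $a(e_i)$ and $b(e_i)$, each without its coordinate $0$. Then $\|x_i\|_\infty\le1$. Because $a(e_i)\perp u$, $b(e_i)\perp v$ and $u_0=0$, the case and control means at $x_i$ are $1$ and $0$, as required in Step 1.

Set $\bmu=\E\bg(\bX)$. Given $\xi$, the constraints on the covariate means hold exactly when the masses of the signal strata change by the corresponding coordinates of $a(\xi)$ and $b(\xi)$. The constraint on total mass then determines the slack stratum. Since $a(\xi)$ and $b(\xi)$ each sum to zero, the two probability vectors become $a^\circ+a(\xi)$ and $b^\circ+b(\xi)$.

The resulting ratios on the signal strata are $1+O(L^{-3})$. The slack mass changes by at most $p_0\Gamma+O(L^{-3})\le(1-1/\Gamma)/2$. All these ratios therefore lie in $[1/\Gamma,\Gamma]$, and every $z\in[0,1]^N$ is feasible. By \eqref{eq:identity},
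\[
|\tau_+-t_0-\vartheta^2\max q|\le\vartheta^2\gamma/4 .
\]
The threshold $t=t_0-\vartheta^2\gamma/4$ encodes the formula with gap $\vartheta^2\gamma/2$, which is at least \eqref{eq:gap}.

\emph{Step 4: regularity and running time.} Take $r^\circ\equiv1$. The slack and signal strata give
\[
\E|\blam^\top\bg|\ge\frac{|\lambda_0|}3+\frac1{3p}\sum_{j=1}^p|\lambda_0+\lambda_j|
\ge\max\Bigl(\frac{|\lambda_0|}3,\ \frac1{3p}\sum_{j=1}^p|\lambda_j|\Bigr)\ge\frac{\|\blam\|_1}{3k}.
\]
The construction evaluates $\Phi$ to $O(\log L)$ digits and otherwise uses rational linear algebra. Its cost is polynomial in $N$, $s$ and $\log L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}(ii)--(iv)]
For (ii), take $m=\lceil\sqrt{V/\log V}\rceil$. The construction takes time $2^{o(V)}$, and $\log(1/\varepsilon)\asymp\sqrt{V\log V}$. Choose $n=\lceil2^{c_1V}\rceil$, with a rational $c_1>0$ small enough that the induced test runs in time $O(2^{c_0V})$. For large $V$ we have $3k\le\log n\le K_n$. For a suitable $C'$ we also have $\varepsilon/4\ge\exp(-C'\sqrt{\log n\log\log n})$. If the bound in (ii) failed for all large $n$, the induced test would contradict ETH.

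For (iii), use the same $m$ and an integer $n\asymp\varepsilon^{-2/\nu}$. Then $3k=o(\log n)$, the overshoot is $o(\varepsilon)$, and $\log^2n/\log\log n\asymp V$. For small enough $c'$, the induced test runs in time $O(2^{c_0V})$, again contradicting ETH.

For (iv), choose $n$ as in (ii). Let $m$ be a constant so large that the construction takes time $O(2^{c_0V})$ and $\varepsilon\ge n^{-\nu/2}$ for large $V$. Eventually $K_n\ge3k$, and an overshoot of $O(n^{-\nu})$ is below $\varepsilon/4$.
\end{proof}

\begin{remark}\label{rem:g1}\upshape
To use first and second moments, replace $X_j$ by $\tilde X_j=\epsilon_j\sqrt{(2+X_j)/3}$, with independent random signs, and calibrate $1$, $\tilde X_j$ and $\tilde X_j^2$. Since $X_j=3\tilde X_j^2-2$, the biomarker means are linear in this basis, with coefficient norm at most $1+10/s\le B$. The second-moment constraints are the former constraints. Averaging $r$ over the signs preserves them and the AUC, and makes all first moments zero. So $[\tau_-,\tau_+]$ is unchanged. By symmetry, $\E|\blam^\top\bg|$ is at least the mean absolute value of each of its odd and even parts. These are at least $c/k$ times the $\ell_1$ norms of their coefficients, so Assumption~\ref{as2} holds with $K=O(k)$. The square roots can be simulated to any required number of digits.
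\end{remark}

\subsubsection{Categorical Model}

\begin{proof}[Proof of Theorem~\ref{thm:cat}(ii)]
Let the formula have $M\le C_0V$ clauses. If $f_1,f_2,f_3$ indicate that the literals of a clause are false, checking the four values of their sum shows that
\[
f_1f_2f_3=\min_{y\in\{0,1\}}\{y(1-f_1-f_2-f_3)+f_1f_2+f_1f_3+f_2f_3\}.
\]
Let $q(z)$ be minus the sum of the expressions in braces, with a new variable $y$ for each clause and any square $z_x^2$ replaced by $z_x$. Then $q$ is multilinear, so its maximum over the unit cube is attained at a vertex. The maximum is $0$ in the satisfiable case and at most $-\delta_0M$ in the negative case.

Substitute $z_x=(r_x-1/\Gamma)/(\Gamma-1/\Gamma)$. Introduce $r_0=1$, write each linear term $r_x$ as $r_xr_0$, and use $2r_xr_{x'}=(r_x+r_{x'})^2-r_x^2-r_{x'}^2$. Because $\Gamma$ is rational, there are positive integers $c_\Gamma$ and $C_2$, depending only on $\Gamma$, such that
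\begin{equation}\label{eq:squares}
c_\Gamma q(z)=\text{constant}+\sum_{b=1}^{N}\varsigma_b\Bigl(\sum_{x\in I_b}r_x\Bigr)^2,
\end{equation}
with $N\le C_2M$, $\varsigma_b\in\{-1,1\}$ and $|I_b|\le2$.

Create one covariate level for each variable, an anchor level $0$, and a slack level. Assign a separate interval of the biomarker axis, called a block, to each term of \eqref{eq:squares}. Each level $x\in I_b$ places mass $p_1=p_0/(2C_2M)$ in block $b$. Add two further blocks with $\varsigma_b=0$. The anchor places mass $1/3$ in the first, and the slack level places all remaining mass, at least $1/2$, in the second. Discard levels of mass zero.

Let $D$ be a fair coin independent of level and block. If $\varsigma_b=1$, cases are uniform on the upper half of the block and controls on the lower half. If $\varsigma_b=-1$, the halves are exchanged. If $\varsigma_b=0$, both are uniform on the whole block. Under any target, cases and controls have the same block probabilities $Q_b$. Numbering the blocks in increasing order,
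\[
\tau(r)=\sum_{b>b'}Q_bQ_{b'}+\sum_b\frac{1+\varsigma_b}2Q_b^2=\frac12+\frac12\sum_b\varsigma_bQ_b^2 .
\]

Let $\bg=(1,\I(\bX=0))^\top$ and $\bmu=\E\bg$. The constraints force $r_0=1$. Any ratios in $[1/\Gamma,\Gamma]$ on the variable levels are feasible, because the slack mass then changes by at most $p_0\Gamma\le(1-1/\Gamma)/2$. By \eqref{eq:squares}, $\tau(r)$ equals a known rational constant plus $p_1^2c_\Gamma q(z)/2$. This encodes the formula with gap $p_1^2c_\Gamma\delta_0M/2\ge c/V$.

The anchor has mass in $[1/3,1/2]$. Assumption~\ref{as2} therefore holds with $r^\circ\equiv1$ and $K=\max(6,V+M+2)$. Choose $n=\lceil2^{c_1V}\rceil$, with $c_1$ small enough that the induced test runs in time $O(2^{c_0V})$. Then $K=O(\log n)\le K_n$ for large $V$, and the gap is at least $4c'/\log n$ for some $c'>0$. If $\Delta_n(K_n)<c'/\log n$ for all large $n$, the induced test contradicts Gap-ETH.
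\end{proof}

\subsection{Proof of Relative Optimality}\label{app:sdp}

\begin{lemma}\label{lem:gt}
Let $E\subset\R^N$ be a subspace of codimension $k\ge1$, and let $A$ be symmetric. Let $R_0$ be the maximum of $|x^\top Ax|$ over $x\in E$ with $\|x\|_\infty\le1$. Let $R$ be the maximum of $|\operatorname{tr}(A\Sigma)|$ over $\Sigma\succeq0$ with range in $E$ and diagonal entries at most $1$. Then $R_0\le R\le C\log(2k)R_0$.
\end{lemma}

\begin{proof}
Taking $\Sigma=xx^\top$ gives the first inequality. For the second, note that every random vector $x\in E$ satisfies
\begin{equation}\label{eq:second}
|\E x^\top Ax|\le R\max_i\E x_i^2 .
\end{equation}
Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the quotient of $(\R^N,\|\cdot\|_\infty)$ by $E$. This gives vectors $v_1,\dots,v_k$ and a basis $f_1,\dots,f_k$ of $E^\perp$ with $\|v_j\|_\infty=\|f_j\|_1=1$ and $f_i^\top v_j=\I(i=j)$.

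Let $x\sim N(0,\Sigma)$ for an optimal $\Sigma$. Let $\bar x$ be $x$ with each coordinate truncated to $[-T,T]$, where $T=2\sqrt{\log\{10(k+1)\}}$, and put $e=x-\bar x$. For a standard normal $Z$,
\[
\E e_i^2\le\E(|Z|-T)_+^2\le\exp(-T^2/2)=\{10(k+1)\}^{-2}.
\]
By Minkowski's inequality, $\E(f_j^\top e)^2$ satisfies the same bound. Define
\[
z=e-\sum_j(f_j^\top e)v_j,\qquad y=x-z=\bar x+\sum_j(f_j^\top e)v_j .
\]
Both vectors lie in $E$, with $\E z_i^2\le1/100$ and $\E\|y\|_\infty^2\le(T+1)^2$. By \eqref{eq:second}, $|\E z^\top Az|\le R/100$. Applying \eqref{eq:second} to $x\pm10z$ and polarizing gives $|\E x^\top Az|\le R/5$. Since $x^\top Ax=y^\top Ay+2x^\top Az-z^\top Az$, we conclude that $R\le(T+1)^2R_0+0.41R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Outside the default event, \eqref{eq:centre} gives $w^\circ+\omega H\subset\hW\subset w^\circ+2H$, and $\{\pi_0/(2\Gamma)\}^2\le\mathcal D(w)\le\Gamma^2$ on $\hW$. For $w=w^\circ+h\in\hW$,
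\[
|\hat\tau(w)-\hat\tau(w^\circ)|=\frac{|\ell^\top h+h^\top Ah|}{\mathcal D(w)}\le(2\Gamma/\pi_0)^2(2R_{\rm lp}+4R_{\rm sdp}).
\]
The SCR interval therefore contains the CR interval and is honest. The semidefinite programs have bounded feasible sets containing a ball of inverse-polynomial radius. Their values can thus be bounded from above to accuracy $1/n$ in polynomial time, which affects neither coverage nor the bound below.

Let $\hat R$ be the length of $\hat\tau(\hW)$. For $h\in H$, both $w^\circ+\omega h$ and $w^\circ-\omega h$ lie in $\hW$, so
\[
\omega|\ell^\top h|+\omega^2|h^\top Ah|\le\Gamma^2\hat R .
\]
The map $h\mapsto(h/\rho,Gh/\delta_n)$ identifies $H$ with the section of $[-1,1]^{n+k}$ by a subspace of codimension $k$. Lemma~\ref{lem:gt} gives
\[
R_{\rm lp}+R_{\rm sdp}\le C\log(2k)\hat R/\omega^2 .
\]
By \eqref{eq:hoef} applied to $r^\circ$, we have $\omega\ge\min(1/2,\zeta/\rho)$ with probability at least $1-1/n$. On the remaining event we use a deterministic bound. The entries of $\ell$ are at most $C/n$ and those of $A$ at most $C/n^2$ in absolute value, so $R_{\rm lp}+R_{\rm sdp}\le C$. By the proof of Theorem~\ref{thm:cr}, the default event has probability at most $C\eta_n$. Setting $\hat R=0$ on that event, the same proof gives $\E\hat R\le\tau_+-\tau_-+CK\sqrt{\log n/n}$. Taking expectations completes the proof.
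\end{proof}

\end{document}
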